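# A SHORT PROOF OF ERROR BOUNDS FOR TWO-STEP INERTIAL HARD THRESHOLDING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhang, Zhang, Zheng, and Duan gave error bounds for the two-step inertial algorithms A²IHT and A²HTP under a restricted isometry condition of order $3k$ and a prescribed choice of parameters. We give one short, self-contained proof for both algorithms, with the same rate $\tau$, constants that are no larger, and a whole interval of step sizes. As the original proof does tacitly, we assume that the last initial point is $k$-sparse. We obtain the factor $\tau^{p-2}$ at every iteration $p\ge2$, which is what the original argument yields, and the printed factor $\tau^{p-1}$ for all sufficiently large $p$. Two examples show that the printed factor can fail at $p=3$ and that the sparsity assumption cannot be dropped.

**Keywords.** Compressed sensing; Hard thresholding; Inertial algorithm; Restricted isometry property.

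**2020 MSC.** 65F50, 90C30, 94A12.

## 1. Introduction

1.1. **Research background.** Compressed sensing [2, 4] reconstructs a nearly sparse signal from few linear measurements. Hard thresholding methods do this with inexpensive iterations, and inertial terms are often added to speed them up. The guarantees for the inertial methods are assembled from several separately proved estimates. This paper shortens the whole argument for the two-step inertial methods of Hu et al. [5], including the estimates that they quote.

1.2. **Problem model and solutions.** Let $A\in\mathbb R^{m\times n}$, and let $y=Ax+v$ be measurements of a signal $x\in\mathbb R^n$ with noise $v$. To approximate the $k$ largest entries of $x$, one considers

$$\min_h\|y-Ah\|_2^2\quad\text{subject to}\quad\|h\|_0\le k. \tag{1.1}$$

A hard thresholding method for (1.1) takes a gradient step and selects the $k$ entries of largest modulus. It then either keeps these entries or refits them by least squares.

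1.3. **Algorithms.** The first choice gives iterative hard thresholding (IHT), studied by Blumensath and Davies [1]. The second gives Foucart's hard thresholding pursuit (HTP) [3]. Sun et al. [9] added one inertial term to each method. Hu et al. [5] added a second term and called the resulting algorithms A²IHT and A²HTP.

The proofs in [5, 9] treat the two choices separately. For thresholding, they quote a bound with constant $(1+\sqrt5)/2$, due to Shen and Li [8] and to Zhao and Luo [10]. For pursuit, they quote a least-squares estimate from [3]. The recent analysis of Meng and Zhao [6] also quotes estimates of these two kinds.

In this article, we derive what is needed for both algorithms from a single inequality, (3.3). This leads to Theorem 3.2, which covers Theorems 3.2 and 3.4 of [5] under their conditions on $\delta_{3k}$ and on the parameters. Its proof uses only elementary linear algebra. The statements in [5] need two corrections.

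- They display the factor $\tau^{p-1}$ with no restriction on $p$, whereas [5, Lemma 3.1], from which they are deduced, gives $\tau^{p-2}$. We prove the bound with $\tau^{p-2}$ for all $p\ge2$, and with $\tau^{p-1}$ for large $p$.
- The initial point $x^2$ must be $k$-sparse. This is used without mention in [5, (3.11) and (3.22)].

Section 4 shows that both corrections are necessary for both algorithms.

## 2. Preliminaries

2.1. **Notation.** Let $1\le k\le n$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_j$ for the $j$th coordinate vector. For $W\subseteq\{1,\dots,n\}$, the complement is $\overline W$, and $h_W$ is the vector that equals $h$ on $W$ and vanishes elsewhere. The set $\mathscr L_k(h)$ consists of $k$ indices at which $|h_i|$ is largest, with ties broken arbitrarily. Throughout,

$$S=\mathscr L_k(x),\qquad z=x_S,\qquad v'=v+Ax_{\overline S},$$

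so that $y=Az+v'$. The numbers $\eta\approx1.618$ and $\xi\approx0.5437$ are the positive solutions of

$$\eta^2=\eta+1,\qquad \xi+\xi^2+\xi^3=1.$$

2.2. **Definition and lemma.** We first recall the standard measure of the quality of $A$.

**Definition 2.1.** [4] The restricted isometry constant $\delta_r$ is the least $\delta\ge0$ such that

$$(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2$$

for every $r$-sparse $h$, that is, every $h$ with at most $r$ nonzero entries.

The following consequences are well known.

**Lemma 2.2.** *Let $\lambda\in\mathbb R$, $\alpha\ge0$, $h\in\mathbb R^n$, and $g\in\mathbb R^m$.*

*(i) If $|W\cup\operatorname{supp}(h)|\le r$, then $\|((\lambda I-\alpha A^\top A)h)_W\|\le(|\lambda-\alpha|+\alpha\delta_r)\|h\|$.*

*(ii) If $|W|\le r$, then $\|(A^\top g)_W\|\le\sqrt{1+\delta_r}\,\|g\|$.*

*Proof.* Let $B$ consist of the columns of $A$ indexed by $W\cup\operatorname{supp}(h)$ in (i), and by $W$ in (ii). The eigenvalues of $B^\top B$ lie in $[1-\delta_r,1+\delta_r]$. Hence $\|\lambda I-\alpha B^\top B\|\le|\lambda-\alpha|+\alpha\delta_r$ and $\|B^\top\|\le\sqrt{1+\delta_r}$. □

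## 3. Main Results

3.1. **Algorithms.** The two methods of [5] differ only in Step 3 below.

**Algorithm 3.1** (A²IHT and A²HTP)

Step 1. Choose $\alpha,\beta,\gamma>0$ and $x^0,x^1,x^2\in\mathbb R^n$, and put $p=2$.

Step 2. Compute

$$u^p=x^p+\alpha A^\top(y-Ax^p)+\beta(x^p-x^{p-1})+\gamma(x^{p-1}-x^{p-2}) \tag{3.1}$$

and $T=\mathscr L_k(u^p)$.

Step 3. In A²IHT, put $x^{p+1}=(u^p)_T$. In A²HTP, let $x^{p+1}$ minimize $\|y-Ah\|$ over all $h$ supported in $T$.

Step 4. Increase $p$ by one and return to Step 2.

For A²HTP we assume $\delta_{2k}<1$, as in [5]. To treat the algorithms together, set

$$(\kappa,\mu)=\begin{cases}(\eta,\ 0)&\text{for A}^2\text{IHT},\\[4pt] \left(\sqrt{\dfrac{2}{1-\delta_{2k}^2}},\ \dfrac1{\sqrt{1-\delta_k}}\right)&\text{for A}^2\text{HTP}.\end{cases}$$

3.2. **Lemma.** One lemma controls Step 3 in both cases.

**Lemma 3.1.** *Let $u\in\mathbb R^n$ and $T=\mathscr L_k(u)$, and let $x^+$ be the vector that Step 3 produces from $u$. Then*

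$$\|x^+-z\|\le\kappa\|(u-z)_{S\cup T}\|+\mu\|v'\|. \tag{3.2}$$

*Proof.* Put $w=u-z$, $s=\|w_T\|$, and $t=\|w_{S\setminus T}\|$, so that $\|w_{S\cup T}\|^2=s^2+t^2$. The choice of $T$ gives $\|u_S\|\le\|u_T\|$, that is, $\|u_{S\setminus T}\|\le\|u_{T\setminus S}\|$. Since $u=w$ on $T\setminus S$,

$$\|z_{\overline T}\|=\|(u-w)_{S\setminus T}\|\le\|u_{T\setminus S}\|+t\le s+t. \tag{3.3}$$

For A²IHT, we have $x^+-z=w_T-z_{\overline T}$. Thus (3.2) follows from

$$\|x^+-z\|^2\le s^2+(s+t)^2=\eta^2(s^2+t^2)-\frac{(s-\eta t)^2}{\eta}. \tag{3.4}$$

For A²HTP, let $P$ be the orthogonal projection onto the span of the columns of $A$ indexed by $T$, so that $Ax^+=Py$. Choose $q$ supported in $T$ with $Aq=PAz$. Then $A(x^+-q)=Pv'$, and so $\|x^+-q\|\le\mu\|v'\|$.

It remains to bound $f=q-z$. The vector $Af=(P-I)Az$ is orthogonal to the same columns. Hence $f_T=((I-A^\top A)f)_T$, and Lemma 2.2(i) gives $\|f_T\|\le\delta_{2k}\|f\|$. Since $f_{\overline T}=-z_{\overline T}$, inequality (3.3) yields

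$$(1-\delta_{2k}^2)\|f\|^2\le\|f\|^2-\|f_T\|^2=\|z_{\overline T}\|^2\le2(s^2+t^2). \tag{3.5}$$

Now (3.2) follows from $\|x^+-z\|\le\|f\|+\|x^+-q\|$. □

3.3. **Analysis of A²IHT and A²HTP.** We now prove the error bounds.

**Theorem 3.2.** *Let $\{x^p\}$ be generated by either algorithm, with $x^0,x^1$ arbitrary and $x^2$ $k$-sparse. Put $b=(\kappa\gamma)^{1/3}$, $\rho=b/\kappa$, and $\tau=b/\xi$. Suppose that*

$$0<\gamma<\frac{\xi^3}{\kappa},\qquad\beta=\kappa^{-1/3}\gamma^{2/3}-\gamma,\qquad\delta_{3k}<\frac{\rho}{1+\beta},\qquad\alpha_-\le\alpha\le\alpha_+, \tag{3.6}$$

*where $\alpha_\pm=(1+\beta\pm\rho)/(1\pm\delta_{3k})$. Then $\tau<1$ and*

$$\|x^p-x_S\|\le C\tau^{p-2}+D\|v'\|\qquad(p\ge2), \tag{3.7}$$

*where*

$$C=\|x^2-x_S\|+(\tau-b)\|x^1-x_S\|+\frac{b^3}{\tau}\|x^0-x_S\|,\qquad D=\frac{\kappa\alpha\sqrt{1+\delta_{2k}}+\mu}{1-\tau}.$$

*Moreover, there is an integer $p_0$, depending only on $b$, such that*

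$$\|x^p-x_S\|\le C\tau^{p-1}+D\|v'\|\qquad(p\ge p_0). \tag{3.8}$$

*Proof.* The first two conditions in (3.6) say that $0<b<\xi$ and $\kappa\beta=b^2-b^3$. Hence $\tau<1$, $\rho<1$, and $\beta>0$, and therefore $\delta_{3k}<1$ and $\alpha>0$. The last condition says that

$$|1+\beta-\alpha|+\alpha\delta_{3k}=\max\{1+\beta-\alpha(1-\delta_{3k}),\ \alpha(1+\delta_{3k})-1-\beta\}\le\rho. \tag{3.9}$$

Put $a_p=\|x^p-z\|$ and $c=(1-\tau)D\|v'\|$. For $p\ge2$, formula (3.1) reads

$$u^p-z=\big((1+\beta)I-\alpha A^\top A\big)(x^p-z)+(\gamma-\beta)(x^{p-1}-z)-\gamma(x^{p-2}-z)+\alpha A^\top v'.$$

With $T=\mathscr L_k(u^p)$, we have $|S\cup T|\le2k$ and $|S\cup T\cup\operatorname{supp}(x^p)|\le3k$. Thus Lemma 3.1, Lemma 2.2, and (3.9) give

$$a_{p+1}\le b\,a_p+b^2|1-2b|\,a_{p-1}+b^3a_{p-2}+c.$$

Let $\theta\in(0,\tau]$ be any number with

$$\frac b\theta+\frac{b^2|1-2b|}{\theta^2}+\frac{b^3}{\theta^3}\le1. \tag{3.10}$$

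Then $\theta>b$, and $L_p=a_p+(\theta-b)a_{p-1}+(b^3/\theta)a_{p-2}$ satisfies

$$L_{p+1}\le\theta a_p+\Big(b^2|1-2b|+\frac{b^3}\theta\Big)a_{p-1}+b^3a_{p-2}+c\le\theta L_p+c.$$

Consequently,

$$a_p\le L_p\le\theta^{p-2}L_2+\frac{c}{1-\theta}\le\theta^{p-2}L_2+D\|v'\|.$$

For $\theta=\tau$, the left side of (3.10) is $\xi+|1-2b|\xi^2+\xi^3<1$, and $L_2=C$. This proves (3.7).

Since this last inequality is strict, (3.10) also holds for some $\theta<\tau$ depending only on $b$. For that $\theta$ we have $L_2\le(\tau/\theta)C$. Hence $\theta^{p-2}L_2\le C\tau^{p-1}$ as soon as $(\theta/\tau)^{p-3}\le\tau$, which proves (3.8). □

In particular, under these hypotheses $x^p\to x$ whenever $x$ is $k$-sparse and $v=0$.

**Remark 3.3.** We check that the hypotheses and constants of [5, Theorems 3.2 and 3.4] are covered. The hypotheses there are (3.6) with $\alpha$ equal to $\alpha_-$ or $\alpha_+$. The condition on $\delta_{3k}$ is equivalent to $\alpha_-<\alpha_+$, so both choices lie in our interval, and both give equality in (3.9). The coefficients used in [5] are therefore

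$$b_1=\kappa(|1-\alpha+\beta|+\alpha\delta_{3k})=b,\qquad b_2=\kappa(\beta+\gamma)=b^2,\qquad b_3=\kappa\gamma=b^3.$$

The radicals that define $1/\xi$ and the rate in [5] are Cardano's formulas for the unique real roots of $X^3-X^2-X-1$ and $X^3-b_1X^2-b_2X-b_3$. Thus $\xi$ has the same meaning here, and the rate there is $b/\xi=\tau$.

For A²IHT, our $C$ and $D$ equal the constants $C_1$ and $C_2$ of [5]. For A²HTP, we have $C=C_3$ and $D\le C_4$, because $C_4$ has $\sqrt{1+\delta_k}/(1-\delta_{2k})\ge\mu$ in place of $\mu$.

## 4. Examples and Comparison

The examples below justify the two corrections of Section 1.3. They play no part in the proof of Theorem 3.2.

In both examples, $k=1$, $\delta_3\le1/200$, $b=1/40$, and $\alpha=\alpha_-$, with $\gamma=b^3/\kappa$ and $\beta=(b^2-b^3)/\kappa$. Since $1<\kappa<1.62$,

$$(1+\beta)\delta_3<\frac1{199},\qquad\frac1{65}<\rho<\frac1{40},\qquad\tau<\frac1{20},$$

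so (3.6) holds. We take a $1$-sparse signal $x$, with $v=0$, $x^0=x^1=x$, and $x^2=x+h$. Then $v'=0$, $C=\|h\|$, and

$$u^2=x+Mh,\qquad M=(1+\beta)I-\alpha A^\top A.$$

If $\mathscr L_1(u^2)$ misses the support of $x$, then $\|x^3-x\|\ge\|x\|$ for both algorithms.

4.1. **The exponent.** Let $A=\operatorname{diag}(I_2,B)$, where $B$ is any matrix with $\delta_3\le1/200$. On the first two coordinates, $M$ is multiplication by

$$\lambda=1+\beta-\alpha=\frac{\rho-(1+\beta)\delta_3}{1-\delta_3}\in\Big(\frac1{100},1\Big).$$

Take $x=e_1$ and $x^2=(2/\lambda)e_2$. Then $u^2=(1-\lambda)e_1+2e_2$ and $C<201$, so

$$\|x^3-x\|\ge1>\frac{201}{400}>C\tau^2.$$

Hence the bound with $\tau^{p-1}$ fails at $p=3$, although all three initial points are $1$-sparse.

4.2. **The initial point.** There are matrices with $\delta_3\le1/200$ and $m=O(\log n)$ [4, Chapter 9], so $n/m$ can be arbitrarily large. Since $A^\top A$ has rank at most $m$, its Frobenius norm satisfies

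$$\|A^\top A\|_F^2\ge\frac{(\operatorname{tr}A^\top A)^2}{m}\ge\frac{(1-\delta_3)^2n^2}{m}.$$

Some row of $A^\top A$ therefore has norm at least $(1-\delta_3)\sqrt{n/m}$. As $\alpha>39/40$ and $\beta<1$, for large $n/m$ there is a unit vector $h$ with $R:=\|Mh\|_\infty>2$.

Choose $i$ with $|(Mh)_i|=R$ and any $j\ne i$. Let $x=\pm(R/2)e_j$, with the sign chosen so that $x_j(Mh)_j\le0$. Then $|(u^2)_j|\le R/2<|(u^2)_i|$, and

$$\|x^3-x\|\ge R/2>1>C\tau.$$

Hence even (3.7) can fail when $x^2$ is not $k$-sparse. For such a start, Theorem 3.2 still applies with $x^1,x^2,x^3$ as the initial points, because $x^3$ is always $k$-sparse.

4.3. **Comparison with earlier proofs.** Several ideas used above are known.

- The comparison of $u$ on $S\setminus T$ and $T\setminus S$, and the orthogonality argument leading to (3.5), are Foucart's [3].
- A slightly sharper form of (3.3) is [10, Lemma 2.1], from which Zhao and Luo derive the constant $\eta$.
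- Splitting a least-squares solution into a signal part and a noise part appears in Needell and Tropp [7].
- Weighted sums such as $L_p$ are used in [5, 9].

The contribution here is the shorter argument. Passing to the two numbers $s$ and $t$ lets one inequality serve both algorithms and reduces the thresholding bound to an identity. Removing the noise before using orthogonality leaves no quadratic inequality to solve. The table lists what is replaced.

| Step | Earlier proof | Present proof |
|---|---|---|
| Thresholding | Roots of a quadratic, then maximization of a rational function by calculus [10, Lemmas 2.1, 2.2] | Inequality (3.3) and identity (3.4) |
| Support chosen by pursuit | A separate argument [5, (3.20)] | Inequality (3.3) again |
| Least squares | A quadratic inequality involving the noise [3], [10, Lemmas 3.1, 3.2] | Pythagoras' theorem in (3.5) |
| Parameters | A derivative test and two cases, for each algorithm [5] | The maximum in (3.9) |
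| Rate | Weights given by nested radicals [5, Lemma 3.1] | The relation $\xi+\xi^2+\xi^3=1$ |
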